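\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nrm}{\mathcal{N}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Differentially Private Mean Embeddings with a Released Noise Norm\\ for Minimax-Optimal MMD Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately one differentially private release of a dataset can report the maximum mean discrepancy (MMD) to a synthetic dataset that the mechanism has not seen. For the DP-MERF algorithm of Harder, Adamczewski and Park, the privacy error grows with the number $D$ of random features, and it continues to do so after the usual bias correction. We remove this growth by releasing one more number, a noisy squared norm of the noise vector. This multiplies $\epsilon$ by $1+\eta$ and leaves $\delta$ unchanged. With $m$ records and noise multiplier $\sigma$, the expected error in the squared MMD at distance $M$ becomes $O(M/\sqrt D+M\sigma/m+\sigma^2/(\eta m^2))$. For large $D$ and fixed $\eta$, the MMD itself is estimated to $O(\sigma/m)$, whereas every estimator based on the original release has worst-case error $\Omega((\sigma/m)^{2/3})$. We also determine the minimax error over all private mechanisms and bounded kernels, up to universal constants, at every distance and for both approximate and pure privacy.
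\end{abstract}

\section{Introduction}

Under differential privacy (DP), each new computation on a sensitive dataset uses up part of a finite budget. It is therefore attractive to publish one private summary and to make all later comparisons against that summary. DP-MERF \cite{merf} does this for data generation. It publishes a noisy mean of $D$ random Fourier features and scores a synthetic dataset by the squared distance from its own feature mean to the published vector.

The score stands in for the squared maximum mean discrepancy $M^2$ between the two datasets. The main theorem of Harder, Adamczewski and Park \cite[Prop.~3.1]{merf} states that, for any fixed pair of datasets, its expected absolute error is at most
\begin{equation}\label{eq:old}
\frac{4D\sigma^2}{m^2}+\frac{8\sqrt2\,\sigma}{m}\,\frac{\Gamma((D+1)/2)}{\Gamma(D/2)}+8\sqrt{\frac{2\pi}{D}},
\end{equation}
where $m$ is the number of private records and $\sigma$ is the noise multiplier. Later work \cite{mepf} replaced the middle term by $O(M\sigma/m)$. The first term is a bias, and subtracting it, as is done for private Euclidean distances \cite{kkmm,stausholm}, leaves a fluctuation of order $\sqrt D\sigma^2/m^2$. In all these bounds, approximating the kernel more closely increases the error due to privacy.

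We show that this trade-off can be avoided, and we identify the best error that any private release can achieve. Our contributions are as follows.

\medskip\noindent\textbf{(1) We give an estimator whose privacy error does not depend on the number of features.}
\begin{itemize}
\item \emph{One additional number:} The term that grows with $D$ is the squared norm of the noise. The data holder knows this number and can publish it with an error independent of $D$. This follows from a general fact about releasing the log-likelihood of a mechanism's own output (Prop.~\ref{prop:loglik}).
\item \emph{Higher accuracy for closer datasets:} The corrected score is unbiased, and its error decreases linearly in $M$ down to order $\sigma^2/m^2$ (Theorem~\ref{thm:main}). No knowledge of $M$ is needed.
\end{itemize}

\noindent\textbf{(2) We prove matching lower bounds.}
\begin{itemize}
\item \emph{The minimax rate:} For $\epsilon\le1$, $0\le\delta\le\epsilon/3$ and datasets at distance at most $r$, the optimal error in the MMD is
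\[
\Theta\left(\min\left\{r,\ \frac{\sqrt{\log(\epsilon/\delta)}}{\epsilon m},\ \frac{\sqrt{\epsilon m r+\log(e+\epsilon m)}}{\epsilon m}\right\}\right).
\]
The optimal error in the squared MMD is $r$ times this (Theorem~\ref{thm:minimax}).
\item \emph{The release has to change:} No choice of $D$ and no post-processing of the original release estimates the MMD to better than order $(\sigma/m)^{2/3}$ (Prop.~\ref{prop:original}).
\end{itemize}

Sec.~\ref{sec:background} fixes notation. Sec.~\ref{sec:method} presents the estimator, Sec.~\ref{sec:ext} extends it, and Sec.~\ref{sec:opt} treats optimality. Earlier work is discussed in Sec.~\ref{sec:related}. All proofs are in the supplementary material.

\section{Background}\label{sec:background}

We write $X=(x_1,\dots,x_m)$ for the private dataset and $P$ for its empirical distribution. A synthetic dataset may have any finite size, and we identify it with its empirical distribution $Q$. The notations $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $t_+=\max\{t,0\}$.

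\subsection{Maximum mean discrepancy}

Throughout, $k(x,x')=\ip{\phi(x)}{\phi(x')}$ is a kernel with a separable feature space and $k(x,x)\le1$. The mean embedding of $P$ is $\mu_P=\int\phi\,dP$, and the MMD \cite{gretton} is
\[
M=M(X,Q)=\|\mu_P-\mu_Q\|\in[0,2].
\]
Thus $M^2$ is the quantity denoted $\widehat{\mathrm{MMD}}^2$ in \cite{merf}. By the Gaussian kernel we mean $\exp(-\|x-x'\|^2/2)$.

\subsection{Random feature mean embeddings}

A continuous translation-invariant kernel on $\R^d$ with $k(x,x)=1$ has the form $k(x,x')=\E_{\omega\sim\Lambda}\cos(\omega^\top(x-x'))$ for a probability measure $\Lambda$. For even $D$ and independent $\omega_1,\dots,\omega_{D/2}\sim\Lambda$, the random Fourier features \cite{rr} are
\[
\hat\phi(x)=\sqrt{2/D}\,\big(\cos\omega_j^\top x,\ \sin\omega_j^\top x\big)_{j\le D/2}.
\]
This is a unit vector in $\R^D$. We put $\hat\mu_P=\int\hat\phi\,dP$ and $M_D=\|\hat\mu_P-\hat\mu_Q\|$. The frequencies are public.

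\subsection{Differential privacy}

Two datasets are neighbours if they differ by the replacement of one record. A mechanism with output $Y$ is $(\epsilon,\delta)$-DP if $\Pr_X[Y\in B]\le e^\epsilon\Pr_{X'}[Y\in B]+\delta$ for all neighbours $X,X'$ and all events $B$ \cite{dr}. In terms of output densities, this says $\int(p_X-e^\epsilon p_{X'})_+\le\delta$. Iterating the definition gives \emph{group privacy}: if $X$ and $X'$ differ in at most $h$ records, then
\begin{equation}\label{eq:group}
\int(p_X-e^{h\epsilon}p_{X'})_+\le(e^{h\epsilon}-1)\,\delta/\epsilon .
\end{equation}

The sensitivity of $\hat\mu_P$ is at most $2/m$, and DP-MERF releases
\begin{equation}\label{eq:release}
\tilde\mu_P=\hat\mu_P+\vn,\qquad \vn\sim\Nrm(0,s^2I_D),\qquad s=2\sigma/m .
\end{equation}
We say that $\sigma$ is \emph{calibrated to} $(\epsilon,\delta)$ if Gaussian noise with standard deviation $\sigma$ times the sensitivity gives $(\epsilon,\delta)$-DP. We write $\Lap(b)$ for the distribution with density $e^{-|t|/b}/(2b)$.

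\section{DP-MERF with a released noise norm}\label{sec:method}

The DP-MERF score expands as
\[
\|\tilde\mu_P-\hat\mu_Q\|^2=M_D^2+2\ip{\vn}{\hat\mu_P-\hat\mu_Q}+\|\vn\|^2 .
\]
The cross term involves only one direction of the noise. The last term involves all $D$ directions, but it is the same for every $Q$. Publishing it exactly would destroy privacy, because an adversary could check a guess of $X$ against $\|\tilde\mu_P-\hat\mu_P\|^2$. However, it is an affine function of the log-likelihood of the output, and privacy says that this log-likelihood rarely changes much between neighbours. A small amount of additional noise therefore suffices (see Supplementary Sec.~\ref{supp:privacy}).

\begin{prop}\label{prop:loglik}
Suppose that the output $Y$ of an $(\epsilon,\delta)$-DP mechanism has a positive density $p_X$ with respect to a $\sigma$-finite measure that does not depend on $X$. Let $0<\eta\le1$, and let $\xi\sim\Lap(1/\eta)$ be independent of $Y$. Then the pair $(Y,\ \xi-\log p_X(Y))$ is $((1+\eta)\epsilon,\delta)$-DP.
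\end{prop}

For the Gaussian mechanism this gives the following procedure.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1.} DP-MERF with a released noise norm\\[2pt]
\textbf{Input:} dataset $X$, privacy level $(\epsilon,\delta)$, and $\eta\in(0,1]$.\\
\textbf{Step 1.} Calibrate $\sigma$ to $(\epsilon/(1+\eta),\delta)$.\\
\textbf{Step 2.} Release $\tilde\mu_P=\hat\mu_P+\vn$ as in (\ref{eq:release}).\\
\textbf{Step 3.} Release $T=\|\vn\|^2+2s^2\xi$, where $\xi\sim\Lap(1/\eta)$.\\
\textbf{Step 4.} Given $Q$, estimate $M^2$ by $Z=\|\tilde\mu_P-\hat\mu_Q\|^2-T$, and $M$ by $\sqrt{Z_+}$.
\end{minipage}}
\end{center}

Step 3 takes $O(D)$ time. With the classical calibration $\sigma\propto1/\epsilon$, Step 1 makes $\sigma$ larger by a factor $1+\eta$ than in DP-MERF at the same privacy level.

\subsection{Bound on the expected absolute error}

As in (\ref{eq:old}), the two datasets are fixed, and expectations are over the features and the noise. The proof is in Supplementary Sec.~\ref{supp:error}.

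\begin{thm}\label{thm:main}
Algorithm 1 is $(\epsilon,\delta)$-DP. For all $X$, $Q$ and even $D$, we have $\E Z=M^2$ and
\begin{align}
\E\,|Z-M^2|&\le M\sqrt{\frac8D+\frac{16\sigma^2}{m^2}}+\frac{8\sigma^2}{\eta m^2},\label{eq:sq}\\
\E\,\big|\sqrt{Z_+}-M\big|&\le\sqrt{\frac8D+\frac{16\sigma^2}{m^2}}+\sqrt{\frac8\eta}\,\frac\sigma m .\label{eq:root}
\end{align}
\end{thm}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Estimator and analysis & Error in $M^2$ & Implied error in $M$, best $D$\\
\midrule
DP-MERF, bound (\ref{eq:old}) & $Ds^2+\sqrt D\,s+D^{-1/2}$ & $s^{1/4}$\\
DP-MERF, bounds of \cite{mepf} and \cite{ss} & $Ds^2+Ms+D^{-1/2}$ & $s^{1/3}$\\
Bias $Ds^2$ subtracted, as in \cite{kkmm,stausholm} & $\sqrt D\,s^2+Ms+MD^{-1/2}$ & $s^{2/3}$\\
Algorithm 1 & $s^2+Ms+MD^{-1/2}$ & $s$\\
\bottomrule
\end{tabular}
\caption{Expected errors up to constants, with $s=2\sigma/m\le1$ and $\eta$ fixed. The last column is uniform in $M$. The third row is our adaptation of \cite{kkmm,stausholm} to Fourier features.}
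\label{tab:rates}
\end{table}

\begin{remark}
Both bounds decrease with $D$, so the number of features is limited only by computation. For fixed $\eta$ and $D\ge s^{-2}$, they are $O(Ms+s^2)$ and $O(s)$. Subtracting the bias already gives error $O(s)$ in $M^2$, which is of the same order as ours when $M$ is a constant. The gain over that estimator occurs when the datasets are close (Table~\ref{tab:rates}).
\end{remark}

\begin{remark}\label{rem:scope}
Like (\ref{eq:old}), the theorem concerns the value of the objective at a dataset $Q$ chosen independently of the features and the noise. It applies, for example, to the evaluation of generators trained on a separate release. Since $T$ does not depend on $Q$, it does not change the gradients used to train a generator.
\end{remark}

\section{Extensions of the estimator}\label{sec:ext}

We extend the method to 1) arbitrary bounded kernels, 2) pure privacy, and 3) many synthetic datasets. The proofs are in Supplementary Sec.~\ref{supp:ext}. For the first two extensions, identify the feature space with a subspace of $\ell_2$, and let $G$ be a sequence of independent standard Gaussians. For each fixed $v\in\ell_2$, the series $\ip Gv=\sum_iG_iv_i$ converges almost surely and has law $\Nrm(0,\|v\|^2)$. Divergent series are assigned the value zero.

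\subsection{Arbitrary bounded kernels}

We start from the Gaussian process release $Y=\mu_P+sG$ of Hall, Rinaldo and Wasserman \cite{hrw}. Its noise has infinite norm, but its log-likelihood is still defined. With $\sigma$ and $\xi$ as in Algorithm 1, put
\[
T=\|\mu_P\|^2-2\ip Y{\mu_P}+2s^2\xi,\qquad Z=\|\mu_Q\|^2-2\ip Y{\mu_Q}-T .
\]

\begin{prop}\label{prop:general}
The release $(Y,T)$ is $(\epsilon,\delta)$-DP, and (\ref{eq:sq}) and (\ref{eq:root}) hold with the term $8/D$ deleted.
\end{prop}

This release is an infinite sequence. For translation-invariant kernels, Algorithm 1 with $D\ge s^{-2}$ is a finite substitute with the same rate.

\subsection{Pure privacy}

For $\delta=0$ we combine a random projection with the norm-based noise of \cite{ht}, as Nikolov \cite{nikolov} does for query release, and again publish the size of the noise. Take public independent copies $G^{(1)},\dots,G^{(K)}$ of $G$ and define
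\[
\psi(x)=K^{-1/2}\big(\ip{G^{(j)}}{\phi(x)}\big)_{j\le K},\qquad \bar\psi(x)=\psi(x)\,\mathbf 1\{\|\psi(x)\|\le3\}.
\]
Let $b=12/(\epsilon m)$, let $\vn\in\R^K$ have density proportional to $e^{-\|\vn\|/b}$, and let $\xi\sim\Lap(1)$. Put
\[
Y=\int\bar\psi\,dP+\vn,\qquad T=\|\vn\|+b\xi,\qquad Z=\Big\|Y-\int\psi\,dQ\Big\|^2-T^2 .
\]

\begin{prop}\label{prop:pure}
The release $(Y,T)$ is $(\epsilon,0)$-DP, and for all $X$ and $Q$,
\[
\E\,\big|\sqrt{Z_+}-M\big|\le\frac{48\sqrt{K+1}}{\epsilon m}+M\sqrt{\frac2K}+e^{-K/2}.
\]
\end{prop}

\subsection{Many synthetic datasets}

One run of Algorithm 1 can evaluate a large collection of candidates.

\begin{prop}\label{prop:many}
Fix a finite family $\mathcal Q$ of synthetic datasets and $\alpha\in(0,1)$, and let $t=\log(5|\mathcal Q|/\alpha)$. With probability at least $1-\alpha$, Algorithm 1 satisfies $|\sqrt{Z_+}-M|\le6\sqrt{t/D}+5s\sqrt{t/\eta}$ for all $Q\in\mathcal Q$.
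\end{prop}

\section{Optimality}\label{sec:opt}

\subsection{The minimax error of a single release}

A \emph{scheme} consists of an $(\epsilon,\delta)$-DP mechanism, which maps $X$ to $Y$ without seeing $Q$, and an estimator $A(Y,Q)$. Public randomness and any randomness of the estimator are included in $Y$. There is no restriction on output size or running time. For $p\in\{1,2\}$ and $0<r\le2$, define
\[
\mathcal R_p(r)=\sup_k\ \inf_{\text{schemes}}\ \sup_{X,Q:\ M(X,Q)\le r}\E\,\big|A(Y,Q)-M(X,Q)^p\big| .
\]
The scheme may depend on $k$ and $r$. The case $r=2$ places no restriction on the datasets.

\begin{thm}\label{thm:minimax}
Let $m\ge1$, $0<\epsilon\le1$, $0\le\delta\le\epsilon/3$ and $0<r\le2$. Put $N=\epsilon m$, $\ell=\log(e+N)$ and $L=\log(\epsilon/\delta)$, with $L=\infty$ if $\delta=0$. Then
\[
\mathcal R_1(r)\asymp\rho(r)\quad\text{and}\quad\mathcal R_2(r)\asymp r\rho(r),\qquad\text{where}\quad
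\rho(r)=\min\left\{r,\ \frac{\sqrt L}{N},\ \frac{\sqrt{Nr+\ell}}{N}\right\}.
\]
The lower bounds hold for translation-invariant kernels. When $r\ge\ell/N$, they hold for the Gaussian kernel in dimension $O(\min\{L,Nr\})$.
\end{thm}

The proof is in Supplementary Sec.~\ref{supp:minimax}.

\begin{remark}
If $\delta/\epsilon$ is at least an inverse polynomial in $N$, then $L=O(\ell)$ and $\rho(r)$ has order $\min\{r,\sqrt L/N\}$. In this range a single run of Algorithm 1, with $\eta=1$, $\sigma=4\sqrt L/\epsilon$ and $D\ge s^{-2}$, attains the minimax rate for all $r$ at once. The analyst only has to clip the estimate of $M$ to $[0,r]$. Under pure privacy, the unrestricted rate is $\min\{1,N^{-1/2}\}$.
\end{remark}

\begin{remark}
If the mechanism sees $Q$, it can add Laplace noise to $M$, which has sensitivity at most $2/m$, and obtain error $2/N$ (cf.\ \cite{ks}). For $N\ge1$, the theorem shows that not seeing $Q$ multiplies this error by $\Theta(\sqrt{\min\{L,N\}})$ in the worst case.
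\end{remark}

\subsection{The limit of the original release}

The next result shows that the exponent $2/3$ in Table~\ref{tab:rates} cannot be improved without changing the release (see Supplementary Sec.~\ref{supp:original}).

\begin{prop}\label{prop:original}
There are universal constants $c,s_0>0$ such that the following holds for the Gaussian kernel on $\R$. Let $\sigma\ge1$ and $s=2\sigma/m\le s_0$, and let $Q$ be the point mass at $0$. For every even $D$ and every estimator $A$ computed from the frequencies and the release (\ref{eq:release}),
\[
\sup_{X\in\R^m}\E\,|A-M(X,Q)|\ge c\,s^{2/3}.
\]
\end{prop}

\section{Related work}\label{sec:related}

\paragraph{Private mean embeddings.}
Balog et al.\ \cite{balog} proposed private data release through kernel mean embeddings. The bound (\ref{eq:old}) of \cite{merf} takes its last term from Sutherland and Schneider \cite{ss}. For a fixed feature map, Harder et al.\ \cite{mepf} proved the bound $O_p(D\sigma^2/m^2+M\sigma/m)$, together with guarantees for the minimizer of the noisy objective. Ding et al.\ \cite{dhz} give nearly minimax rates for private synthetic data under several MMDs in fixed dimension. Their task is to produce one dataset close to $X$, whereas ours is to report the distance to an arbitrary dataset. Private kernel density release \cite{hrw,wnm,backurs} estimates the linear functionals $\ip{\mu_P}{\phi(x)}$. Together with a noisy $\|\mu_P\|^2$, this estimates $M^2$ to order $\sigma/m$ under approximate privacy and $(\epsilon m)^{-1/2}$ under pure privacy. These bounds do not decrease with $M$, so they give only their square roots for the MMD itself.

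\paragraph{Private distance sketches.}
The estimators closest to ours are those of Kenthapadi et al.\ \cite{kkmm} and Stausholm \cite{stausholm}. They subtract the expected squared norm of the noise from a noisy projected distance. With $D$ Gaussian projections and Gaussian noise, the variance has order $M^4/D+M^2s^2+Ds^4$. This yields error $O(Ms+s^2)$ only when $D$ is tuned to the distance being estimated. Their setting also allows both vectors to be private. We treat one private dataset, and remove the factor $D$ from the last term by subtracting a private estimate of the realized squared norm. We are not aware of an earlier use of this correction.

\paragraph{Techniques.}
Prop.~\ref{prop:loglik} is close in spirit to the Poisson private representation of Liu et al.\ \cite{ppr}. There, a compressed mechanism reveals side information that depends on the likelihood, at a constant-factor cost in $\epsilon$ and $\delta$. Our lower bound at large distances uses the packing method of Hardt and Talwar \cite{ht}. Steinke and Ullman \cite{su} established the analogous factor $\sqrt{\log(1/\delta)}$ for marginals. At small distances we average a mechanism over datasets with the same mean, which resembles the reduction to oblivious mechanisms in \cite{bdkt}. We then bound the effect of a translation by the $L^1$ norm of a gradient, as in the standard pseudo-Poincar\'e inequality.

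\section{Summary and Discussion}

Publishing a noisy squared norm of the noise makes the privacy error of the DP-MERF objective independent of the number of features. This estimator and its extensions attain the minimax error of a single release, up to constants, at every distance. The guarantees are for synthetic datasets chosen independently of the release (Remark~\ref{rem:scope}). Two questions remain open. Our mechanism for very small $\delta$ chooses $K$ from the radius $r$, and we do not know whether one such release can be optimal for all $r$. Also, for $r<\ell/N$ our lower bound uses a cosine kernel, and the Gaussian kernel might allow a rate that is smaller by a factor of up to $\sqrt\ell$ there.

\newpage
\appendix
\begin{center}{\LARGE\textbf{Supplementary Material}}\end{center}

\section{Derivation of the privacy guarantee}\label{supp:privacy}

\begin{proof}[Proof of Prop.~\ref{prop:loglik}]
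The released pair has density $\Psi_t(p_X(y))$ at $(y,t)$, where
\[
\Psi_t(p)=\tfrac\eta2\,p\,e^{-\eta|t+\log p|},\qquad \int_\R\Psi_t(p)\,dt=p .
\]
As a function of $\log p$, the function $\log\Psi_t(p)$ is continuous and piecewise linear, with slopes $1+\eta$ and $1-\eta\ge0$. Hence $\Psi_t$ is nondecreasing and $\Psi_t(e^\epsilon p)\le e^{(1+\eta)\epsilon}\Psi_t(p)$.

For neighbours $X,X'$, put $\bar p=\min\{p_X,e^\epsilon p_{X'}\}$. Since $\Psi_t(p_X)-\Psi_t(\bar p)\ge0$, every event $B$ satisfies
\begin{align*}
\iint_B\Psi_t(p_X)&\le\iint_B\Psi_t(\bar p)+\iint\big(\Psi_t(p_X)-\Psi_t(\bar p)\big)\\
&\le e^{(1+\eta)\epsilon}\iint_B\Psi_t(p_{X'})+\int(p_X-\bar p).
\end{align*}
The last integral equals $\int(p_X-e^\epsilon p_{X'})_+\le\delta$.
\end{proof}

In Algorithm 1, fix the frequencies. Then $-\log p_X(\tilde\mu_P)=\|\vn\|^2/(2s^2)+\frac D2\log(2\pi s^2)$, so $T$ is a data-independent affine function of $\xi-\log p_X(\tilde\mu_P)$. This proves the privacy claim of Theorem~\ref{thm:main}.

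We will also need the following standard calibration.

\begin{lem}\label{lem:calib}
If $0<\epsilon\le1$, $0<\delta\le\epsilon/3$ and $L=\log(\epsilon/\delta)$, then $\sigma=4\sqrt L/\epsilon$ is calibrated to $(\epsilon/2,\delta)$.
\end{lem}
\begin{proof}
Under $X$, the privacy loss $V=\log(p_X/p_{X'})$ has law $\Nrm(u^2/2,u^2)$ for some $u\le1/\sigma\le\epsilon/4$. We may assume $u>0$. Put $z=\epsilon/(2u)-u/2$, so that $z\ge2\sqrt L-1/8\ge\sqrt{2L}$. For a standard Gaussian $G_1$,
\[
\int(p_X-e^{\epsilon/2}p_{X'})_+=\E(1-e^{\epsilon/2-V})_+\le\E(V-\epsilon/2)_+=u\,\E(G_1-z)_+\le ue^{-z^2/2}\le\delta.\qedhere
\]
\end{proof}

\section{Derivation of the bound on the expected absolute error}\label{supp:error}

The definition of $Z$ gives
\begin{equation}\label{eq:decomp}
Z-M^2=(M_D^2-M^2)+2\ip{\vn}{\hat\mu_P-\hat\mu_Q}-2s^2\xi .
\end{equation}
We bound the contributions of the features and of the noise, and then take square roots.

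\subsection{Randomness due to random features}

\begin{lem}\label{lem:rf}
$\E M_D^2=M^2$ and $\mathrm{Var}(M_D^2)\le8M^2/D$.
\end{lem}
\begin{proof}
$M_D^2$ is the average of the $D/2$ independent variables $|\int e^{i\omega_j^\top x}\,d(P-Q)(x)|^2$. Each has mean $M^2$ and lies in $[0,4]$, so its second moment is at most $4M^2$.
\end{proof}

\subsection{Randomness due to noise for privacy}

Given the frequencies, the second term of (\ref{eq:decomp}) has law $\Nrm(0,4s^2M_D^2)$. All three terms therefore have mean zero, and the first two are uncorrelated. Writing $V$ for the sum of the first two, we get
\begin{equation}\label{eq:V}
\E V^2\le M^2(8/D+4s^2).
\end{equation}
Since $\E|\xi|=1/\eta$ and $s=2\sigma/m$, this proves $\E Z=M^2$ and (\ref{eq:sq}).

\subsection{From the squared MMD to the MMD}

\begin{lem}\label{lem:root}
If $M,B_1,B_2\ge0$ and $|Z-M^2|\le B_1M+B_2$, then $|\sqrt{Z_+}-M|\le B_1+\sqrt{B_2}$.
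\end{lem}
\begin{proof}
Let $t=|\sqrt{Z_+}-M|$, and assume $t>\sqrt{B_2}$. We have
\[
t\max\{t,M\}\le t(\sqrt{Z_+}+M)=|Z_+-M^2|\le B_1M+B_2 .
\]
Dividing by $\max\{t,M\}$ gives $t\le B_1+B_2/t\le B_1+\sqrt{B_2}$.
\end{proof}

Apply the lemma with $B_1=|V|/M$ and $B_2=2s^2|\xi|$. If $M=0$, then $V=0$ almost surely and we take $B_1=0$. By (\ref{eq:V}) and Jensen's inequality we obtain (\ref{eq:root}), which completes the proof of Theorem~\ref{thm:main}.

If $T$ is replaced by $Ds^2$, the same argument applies with $B_2=|\|\vn\|^2-Ds^2|$, whose mean is at most $\sqrt{2D}\,s^2$. This gives the third row of Table~\ref{tab:rates}.

\section{Derivation of the extensions}\label{supp:ext}

\begin{proof}[Proof of Prop.~\ref{prop:general}]
By the Cameron--Martin formula, the density of $Y$ with respect to the law of $sG$ is
\[
p_X(y)=\exp\big((2\ip y{\mu_P}-\|\mu_P\|^2)/(2s^2)\big).
\]
The privacy loss between neighbours has law $\Nrm(u^2/2,u^2)$ with $u=\|\mu_P-\mu_{P'}\|/s\le1/\sigma$, as for the finite-dimensional Gaussian mechanism. So $Y$ is $(\epsilon/(1+\eta),\delta)$-DP. Since $T=2s^2(\xi-\log p_X(Y))$, Prop.~\ref{prop:loglik} gives the privacy claim. Substituting $Y=\mu_P+sG$ yields
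\[
Z-M^2=2s\ip G{\mu_P-\mu_Q}-2s^2\xi .
\]
The first term has law $\Nrm(0,4s^2M^2)$, and the bounds follow as in Sec.~\ref{supp:error}.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:pure}]
For every realization of the projection, $\int\bar\psi\,dP$ has sensitivity at most $6/m$, so $Y$ is $(\epsilon/2,0)$-DP. Its negative log-density is $\|\vn\|/b$ plus a constant. Prop.~\ref{prop:loglik} with $\eta=1$ gives the privacy claim.

Put $v=\int\bar\psi\,dP-\int\psi\,dQ$. Then
\[
Z-\|v\|^2=2\ip\vn v-2b\|\vn\|\xi-b^2\xi^2 .
\]
The law of $\vn$ is rotation invariant, and $\|\vn\|$ is Gamma distributed with shape $K$ and scale $b$. Hence $\E\|\vn\|=Kb$ and, given $v$, $\E\ip\vn v^2=(K+1)b^2\|v\|^2$. Also $\E|\xi|=1$ and $\E\xi^2=2$. Lemma~\ref{lem:root}, with $\|v\|$ in place of $M$, gives
\[
\E\big|\sqrt{Z_+}-\|v\|\big|\le2b\sqrt{K+1}+\sqrt{2Kb^2+2b^2}\le4b\sqrt{K+1}.
\]

The unclipped vector $v_0=\int\psi\,d(P-Q)$ has law $\Nrm(0,M^2I_K/K)$. Therefore
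\[
\E\big|\|v_0\|-M\big|\le M\,\E|\chi_K^2/K-1|\le M\sqrt{2/K}.
\]
Finally, $\Pr[\chi_K^2>9K]\le e^{-9K/4}\,\E e^{\chi_K^2/4}=e^{-9K/4}2^{K/2}\le e^{-K}$. By Cauchy--Schwarz, $\E\|\psi(x)-\bar\psi(x)\|\le e^{-K/2}$ for each $x$, so $\E\|v-v_0\|\le e^{-K/2}$. Adding the three bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:many}]
Fix $Q$. Bernstein's inequality for the variables in Lemma~\ref{lem:rf}, the Gaussian tail bound and the Laplace tail show that
\[
|M_D^2-M^2|\le4M\sqrt{t/D}+\frac{8t}{3D},\qquad |\ip\vn{\hat\mu_P-\hat\mu_Q}|\le sM_D\sqrt{2t},\qquad|\xi|\le t/\eta,
\]
except with probabilities $2e^{-t}$, $2e^{-t}$ and $e^{-t}$. Lemma~\ref{lem:root} then gives $|M_D-M|\le6\sqrt{t/D}$ and $|\sqrt{Z_+}-M_D|\le2s\sqrt{2t}+s\sqrt{2t/\eta}\le5s\sqrt{t/\eta}$. A union bound over $\mathcal Q$ finishes the proof.
\end{proof}

\section{Derivation of the minimax rate}\label{supp:minimax}

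Clipping an estimate of $M$ to $[0,r]$ and squaring it multiplies its error by at most $2r$. Thus $\mathcal R_2(r)\le2r\mathcal R_1(r)$, and the same holds for each fixed kernel. It suffices to prove $\mathcal R_1(r)\lesssim\rho(r)$ and $\mathcal R_2(r)\gtrsim r\rho(r)$.

\subsection{Upper bound}

The estimate $0$ has error at most $r$. For $\delta>0$, Prop.~\ref{prop:general} with $\eta=1$ and Lemma~\ref{lem:calib} give error $O(\sqrt L/N)$. In Prop.~\ref{prop:pure}, choose $K=\lceil Nr+2\ell\rceil$. Then $M\le r\le K/N$ and $e^{-K/2}\le1/N$, so the error is $O(\sqrt K/N)$. The best of these three schemes has error $O(\rho(r))$.

\subsection{Lower bounds for the Gaussian kernel}

Since $\mathcal R_2$ is nondecreasing and $\rho(2)\le2\rho(1)$, we assume $r\le1$ from now on. In each proof, $R$ denotes the worst-case error in $M^2$, over pairs with $M\le r$, of an arbitrary scheme.

We use Le Cam's two-point inequality. For nonnegative functions $p_0,p_1$ and numbers $\theta_0,\theta_1$, the triangle inequality gives
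\begin{equation}\label{eq:lecam}
\int|A-\theta_0|\,p_0+\int|A-\theta_1|\,p_1\ge|\theta_0-\theta_1|\int\min\{p_0,p_1\}.
\end{equation}
Each construction in this section involves finitely many datasets, so their output laws have a common dominating measure. For the next two lemmas, fix a rational $w\in[r/8,r/4]$. The Gaussian kernel satisfies $\|\phi(x)-\phi(x')\|\le\|x-x'\|$.

\begin{lem}\label{lem:two}
For the Gaussian kernel on $\R$, every scheme has $R\gtrsim r\min\{r,1/N\}$.
\end{lem}
\begin{proof}
Let $h=\min\{m,\lfloor1/\epsilon\rfloor\}$, $a=h/m$ and $t=\frac12\min\{1,r/a\}$. Then $at=\frac12\min\{a,r\}\gtrsim\min\{r,1/N\}$. Let $X$ consist of $m$ zeros, and obtain $X'$ by moving $h$ records to $t$. Let $Q$ have mass $w$ at $-1$ and its remaining mass at $0$. Both distances to $Q$ are at most $at+w\le r$.

We have $xe^{-x^2/2}\ge0.48$ on $[1,3/2]$, and $1-e^{-t^2/2}\le t/4$. Hence
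\[
\ip{\phi(t)-\phi(0)}{\phi(-1)-\phi(0)}=e^{-(1+t)^2/2}-e^{-1/2}+1-e^{-t^2/2}\le-t/5 .
\]
Expanding the square gives $M(X',Q)^2-M(X,Q)^2\ge2awt/5$. By (\ref{eq:group}) and $h\epsilon\le1$,
\[
\int\min\{p_X,p_{X'}\}\ge e^{-1}\int\min\{p_X,e\,p_{X'}\}\ge e^{-1}\big(1-(e-1)/3\big)\ge1/7 .
\]
The claim follows from (\ref{eq:lecam}).
\end{proof}

\begin{lem}\label{lem:pack}
Suppose $\kappa=\min\{L,Nr\}\ge8$. For the Gaussian kernel in dimension $d=\lceil8\kappa\rceil$, every scheme has $R\gtrsim r\sqrt\kappa/N$.
\end{lem}
\begin{proof}
Let $h=\lfloor\kappa/(4\epsilon)\rfloor$ and $a=h/m$, so that $\kappa/(8N)\le a\le r/4$. For $u\in\{-1,1\}^d$, let $X_u$ have its first $h$ records at $u/\sqrt d$ and the others at $0$. Let $Q_j$ have mass $w$ at the basis vector $e_j$ and its remaining mass at $0$. Then $M(X_u,Q_j)\le a+w\le r$.

In the expansion of $M(X_u,Q_j)^2$, the only term that depends on $u$ or $j$ is $-2aw\,k(u/\sqrt d,e_j)=-2aw\,e^{-1+u_j/\sqrt d}$. So for a constant $C_0$,
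\[
M(X_u,Q_j)^2=C_0-\theta u_j,\qquad\theta=2aw\,e^{-1}\sinh(d^{-1/2})\gtrsim r\sqrt\kappa/N .
\]

Suppose $R\le\theta/8$. Guess $u_j$ by the sign of $C_0-A(Y,Q_j)$, and let $B_u$ be the event that at most $d/4$ guesses disagree with $u$. Under $X_u$, each guess is wrong with probability at most $1/8$, so $B_u$ has probability at least $1/2$. On the other hand, by Hoeffding's inequality, any fixed output lies in $B_u$ for at most a fraction $e^{-d/8}\le e^{-\kappa}$ of all $u$. Apply (\ref{eq:group}) to $X_u$ and the all-zero dataset, and average over $u$. This gives
\[
\tfrac12\le e^{\kappa/4}(e^{-\kappa}+\delta/\epsilon)\le2e^{-3\kappa/4}\le2e^{-6},
\]
a contradiction.
\end{proof}

\subsection{Lower bound at small distances}

Lemma~\ref{lem:pack} does not account for the term $\ell$ in $\rho(r)$. To obtain it, we use a random dataset whose mean lies on a lattice and can be moved by any vector of $U=\{-1,0,1\}^d$ at constant privacy cost. The next lemma shows that some coordinate of the mean can then be moved by order $d$ without being reliably detected.

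\begin{lem}\label{lem:lattice}
Let $f(y,S)$ be the joint density of a random pair $(Y,S)$, where $S$ takes finitely many values in $\Z^d$. Suppose that
\[
\sum_{S\in\Z^d}\int\big(f(y,S+u)-e^2f(y,S)\big)_+\,dy\le\frac{3^{-d}}{16}\qquad\text{for all }u\in U,
\]
where $dy$ is the dominating measure. Let $b=\lfloor d/16\rfloor$. Then there is a coordinate $j$ with
\[
\sum_{S\in\Z^d}\int\min\{f(y,S),f(y,S+be_j)\}\,dy\ge\frac1{64}.
\]
\end{lem}
\begin{proof}
For $x\in\R^d$, let $[x]$ be a nearest lattice point, and define
\begin{align*}
\bar f(y,x)&=f(y,[x]),& f^*(y,x)&=\max_{u\in U}f(y,[x]+u),\\
F(y,x)&=\max_{S\in\Z^d}f(y,S)\,(1-\|x-S\|_\infty)_+,& E(y,x)&=\sum_{u\in U}\big(f(y,[x]+u)-e^2f(y,[x])\big)_+ .
\end{align*}
Integrals below are over both $y$ and $x$. We have $\int\bar f=1$ and $\int E\le1/16$. Only points $S\in[x]+U$ contribute to $F(y,x)$, and $\|x-[x]\|_\infty\le1/2$. Therefore
\begin{equation}\label{eq:sandwich}
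\bar f/2\le F\le f^*\le e^2\bar f+E .
\end{equation}

The function $F(y,\cdot)$ is Lipschitz, being a maximum of finitely many Lipschitz functions. On the open unit cube centred at a lattice point, $f^*(y,\cdot)$ is constant and bounds the Lipschitz constant of $F(y,\cdot)$ in the $\ell_\infty$ norm. By duality, $\|\nabla_xF\|_1\le f^*$ almost everywhere. Thus
\[
\sum_{j=1}^d\int|\partial_jF|\le e^2+1/16<8,
\]
and some $j$ has $\int|\partial_jF|\le8/d$.

Let a superscript $+$ denote evaluation at $x+be_j$. Integrating along the segment from $x$ to $x+be_j$ gives $\int|F-F^+|\le8b/d\le1/2$. Hence
\[
\int\min\{F,F^+\}=\int F-\frac12\int|F-F^+|\ge\frac14 .
\]
By (\ref{eq:sandwich}), $\min\{F,F^+\}\le e^2\min\{\bar f,\bar f^+\}+E+E^+$. It follows that $\int\min\{\bar f,\bar f^+\}\ge e^{-2}/8\ge1/64$. Since $b$ is an integer, this is the claim.
\end{proof}

\begin{lem}\label{lem:small}
There is a universal constant $\lambda_0$ with the following property. Suppose $\lambda=\min\{L,\ell\}\ge\lambda_0$ and $Nr\le\ell$. For the kernel
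\[
k(x,x')=\frac1d\sum_{i=1}^d\cos(x_i-x_i')\quad\text{on }\R^d,\qquad d=\lfloor\lambda/4\rfloor,
\]
every scheme has $R\gtrsim r\min\{r,\sqrt\lambda/N\}$.
\end{lem}
\begin{proof}
\emph{Parameters.} Put $b=\lfloor d/16\rfloor$, $g=\lfloor1/\epsilon\rfloor$, $W=\lceil e^{\lambda/2}\rceil$ and $m'=\lfloor m/2\rfloor$. We have $3^d\le e^{0.28\lambda}$, $e^\lambda\le e+N$, $\delta/\epsilon\le e^{-\lambda}$, $g\le m/N$ and $r\sqrt d\le\ell^{3/2}/N$. A large $\lambda_0$ forces $N$ to be large, and so ensures $b\ge1$, $m'\ge m/3$ and
\begin{equation}\label{eq:params}
3^dWg\le\frac{m'}2,\qquad\frac1W+\frac{e^2\delta}\epsilon\le\frac{3^{-d}}{16},\qquad r\sqrt d\le\frac12 .
\end{equation}
Choose $\beta\in(0,1]$ so that
\[
\theta:=\frac{2g\beta b}{m\sqrt d}=\min\Big\{\frac r2,\frac{2gb}{m\sqrt d}\Big\}\gtrsim\min\Big\{r,\frac{\sqrt\lambda}N\Big\}.
\]

\emph{Private datasets.} A feature map for $k$ is $\phi(x)=d^{-1/2}(\cos x,\sin x)$, with functions applied coordinatewise. For $v\in[-1,1]^d$, call the two records $\pm\arccos v$ a \emph{$v$-pair}. Their features sum to $2d^{-1/2}(v,0)$. All datasets below, private and synthetic, consist of $m'$ pairs and, if $m$ is odd, one record at the origin. This last record cancels in every MMD. We omit it and the zero sine coordinates when writing embeddings.

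For $z\in\{0,\dots,W-1\}^U$, define $X_z$ as follows. Reserve a block of $Wg$ pairs for each $u\in U$, which is possible by (\ref{eq:params}). Let the first $gz_u$ pairs in this block be $\beta u$-pairs, and let all other pairs be $0$-pairs. The embedding of $X_z$ is
\[
(\theta/b)\,S(z),\qquad S(z)=\sum_{u\in U}z_u\,u\in\Z^d .
\]

\emph{A hidden coordinate.} Draw $z$ uniformly and run the mechanism on $X_z$. With $p_z$ the output density, the joint density of $(Y,S(z))$ is $f(y,S)=W^{-|U|}\sum_{z:S(z)=S}p_z(y)$.

Fix $u\in U$. If $z_u\ge1$, let $z'$ be $z$ with $z_u$ decreased by one. The map $z\mapsto z'$ is injective, $S(z')=S(z)-u$, and the two datasets differ in at most $2g\le2/\epsilon$ records. The vectors with $z_u=0$ have total probability $1/W$. Hence, by (\ref{eq:group}),
\[
\sum_S\int\big(f(y,S+u)-e^2f(y,S)\big)_+\,dy\le\frac1W+W^{-|U|}\sum_{z:z_u\ge1}\int(p_z-e^2p_{z'})_+\le\frac1W+\frac{e^2\delta}\epsilon .
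\]
By (\ref{eq:params}), Lemma~\ref{lem:lattice} applies. Let $j$ be the coordinate it provides, which depends on the scheme but not on its output.

\emph{Synthetic datasets.} Let $\mathcal S$ be the range of $S(z)$. For $q\in\mathcal S$, let $Q_q$ consist of $m'$ copies of the $v$-pair with
\[
v=\frac{g\beta}{m'}\,q-\frac{mr\sqrt d}{4m'}\,e_j .
\]
Since $\|q\|_\infty\le3^dW$, (\ref{eq:params}) gives $v\in[-1,1]^d$. The embedding of $Q_q$ is $(\theta/b)q-(r/2)e_j$. So $M(X_z,Q_q)$ equals $r/2$ when $S(z)=q$, and equals $r/2+\theta\le r$ when $S(z)=q+be_j$. Averaging the error guarantee over each of these two families of pairs gives
\begin{align*}
R&\ge\sum_{q\in\mathcal S}\int\big|A(y,Q_q)-(r/2)^2\big|\,f(y,q)\,dy,\\
R&\ge\sum_{q\in\mathcal S}\int\big|A(y,Q_q)-(r/2+\theta)^2\big|\,f(y,q+be_j)\,dy .
\end{align*}
The two targets differ by at least $r\theta$, and $f(y,q)=0$ for $q\notin\mathcal S$. By (\ref{eq:lecam}) and Lemma~\ref{lem:lattice}, $2R\ge r\theta/64$.
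\end{proof}

\subsection{Combining the lower bounds}

If $Nr\ge\ell$, then $\rho(r)\le\min\{r,\sqrt{2\kappa}/N\}$ with $\kappa=\min\{L,Nr\}$. We use Lemma~\ref{lem:pack} if $\kappa\ge8$, and Lemma~\ref{lem:two} otherwise. If $Nr<\ell$, then $\rho(r)\le\min\{r,\sqrt{2\lambda}/N\}$ with $\lambda=\min\{L,\ell\}$. We use Lemma~\ref{lem:small} if $\lambda\ge\lambda_0$, and Lemma~\ref{lem:two} otherwise. In every case $R\gtrsim r\rho(r)$, which completes the proof of Theorem~\ref{thm:minimax}. \qed

\section{Derivation of the limit of the original release}\label{supp:original}

We need one fact about a planar random walk.

\begin{lem}\label{lem:walk}
The sum of nine independent uniform points on the unit circle has a density $f$ that satisfies $\int(\sqrt{f(x+v)}-\sqrt{f(x)})^2\,dx\lesssim\|v\|^2$ for all $v\in\R^2$.
\end{lem}
\begin{proof}
The characteristic function of the sum is the ninth power of the Bessel function of order zero, evaluated at $\|t\|$, so it is $O(\|t\|^{-9/2})$. It remains integrable on $\R^2$ after multiplication by $\|t\|^2$. Hence $f$ is twice continuously differentiable, with Hessian norm at most some constant $C$. Minimizing the right side of $0\le f(x)+\ip{\nabla f(x)}v+C\|v\|^2/2$ over $v$ gives Glaeser's inequality $\|\nabla f\|^2\le2Cf$. So $\sqrt f$ is Lipschitz. The integrand in the claim is therefore $O(\|v\|^2)$, and it vanishes outside two discs of radius $9$.
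\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:original}]
Let $c_1>0$ be a small universal constant. Since $m\ge2/s$, for small enough $s_0$ we have $m\ge18$, and there is an even integer $h$ such that $a=h/m$ lies in $[c_1s^{2/3}/2,\ c_1s^{2/3}]$. Put $J=D/2$ and identify $\hat\phi(x)$ with $J^{-1/2}(e^{i\omega_jx})_{j\le J}\in\mathbb C^J$, with the real inner product.

We construct two priors on $X$ from a bounded number of independent \emph{far points}, each uniform on $[0,H]$, and let $H\to\infty$. The kernel value between a far point and a fixed point, or another far point, tends to zero in probability. Thus $M$ will converge in $L^1$ to a constant $M_i$ under prior $i\in\{0,1\}$.

The frequencies are almost surely linearly independent over the rationals. For such frequencies and a far point $x$, we have $\E\exp(ix\sum_jn_j\omega_j)\to0$ for every nonzero $n\in\Z^J$. So the phases $e^{i\omega_jx}$ converge in law to independent uniform points on the circle. The density of the noisy release then converges pointwise, and its law converges in total variation by Scheff\'e's lemma. By dominated convergence over the frequencies and (\ref{eq:lecam}), it suffices to show two things: that $|M_0-M_1|\gtrsim a$, and that with uniform phases the two laws of the release are within total variation distance $1/2$ for all frequencies.

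\emph{Case $D\ge s^{-4/3}$.} Both priors place $m-h$ records at $0$. Prior 0 places the other $h$ at one far point, and prior 1 splits them equally between two far points. Then $M_0=a\sqrt2$ and $M_1=a\sqrt{3/2}$.

Under either prior, the limiting release is $(1-a)\hat\phi(0)+aJ^{-1/2}V+\vn$, where the coordinates of $V\in\mathbb C^J$ are independent, symmetric and of modulus at most one. Let $\chi^2$ be the chi-square divergence of its law from that of $(1-a)\hat\phi(0)+\vn$, and let $V'$ be an independent copy of $V$. Integrating the squared Gaussian likelihood ratio and applying Hoeffding's lemma gives
\[
1+\chi^2=\E\exp\Big(\frac{a^2}{Js^2}\ip V{V'}\Big)\le\exp\Big(\frac{a^4}{Ds^4}\Big)\le e^{c_1^4}.
\]
For small $c_1$, both laws are within total variation distance $1/4$ of the same Gaussian.

\emph{Case $D<s^{-4/3}$.} Both priors place $\lfloor m/18\rfloor$ records at each of nine far points. Each such point has mass $w\in[1/36,1/18]$. Prior 0 places the remaining records at $0$, and prior 1 moves $h$ of these to $1$. Then $M_0^2=9w^2+81w^2$, and
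\[
M_1^2=9w^2+\big\|a(\phi(1)-\phi(0))-9w\phi(0)\big\|^2\ge M_0^2+18wa(1-e^{-1/2}).
\]
Since $M_0+M_1\le4$, we get $M_1-M_0\gtrsim a$.

With uniform phases, the $J$ coordinates of $\sqrt J\hat\mu_P/w$ are independent translates of the random walk in Lemma~\ref{lem:walk}. The translations under the two priors differ by at most $2a/w\le72a$. Squared Hellinger distance is subadditive over independent coordinates, so between the two laws of $\hat\mu_P$ it is $O(Ja^2)=O(c_1^2)$. For small $c_1$, their total variation distance is at most $1/2$, and adding $\vn$ cannot increase it.

In both cases the worst-case error is at least $|M_0-M_1|/4\gtrsim s^{2/3}$.
\end{proof}

\end{document}
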